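# Feasible Bidding Strategies from Logarithmically Many Auctions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many single-slot auctions are needed to find $m$ out of $K$ bidding strategies whose per-impression metrics meet a set of business criteria, when the price to beat is hidden. Suppose that the metrics are bounded, and that $m$ strategies each win at least a fraction $\rho$ of the auctions and meet the criteria with margin $\gamma$. Treating the strategies as unrelated bandit arms leads to a worst-case budget linear in $K$. We give an algorithm that succeeds with probability $1-\delta$ after

$$O\left(\frac{\log(2/\rho)}{\rho\gamma^3}\log\frac{2K}{\gamma\delta}\right)$$

auctions. The strategies may be arbitrary functions of the context, the market may change adversarially, and $\gamma$ need not be known. For small $\rho,\gamma,\delta$, with $m\le K/2$ and $K\ge\max(\gamma^{-2},1/\rho)$, we prove a lower bound that matches up to a universal constant, even in stationary markets. Non-adaptive experiments can require a budget linear in $K$. For stationary markets and bids of bounded precision, a second algorithm runs the experiment in polynomial time given an optimization oracle, with a larger budget that is still logarithmic in $K$.

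## 1 INTRODUCTION

Pure exploration bandits model a familiar practice: spend a fixed budget on a trial of many options, then keep a few. In any-$m$ feasible arm identification, introduced by Katz-Samuels and Bagherjeiran [10], each option has a vector of mean metrics, and the agent must return $m$ options whose vectors lie in a polyhedron $P$. Their motivating options are bidding strategies, judged by cost per impression and click-through rate. Their stated purpose in saving budget is to let the advertiser consider more alternatives.

The bandit model limits how far this can go. A pull teaches the agent about one arm, so every additional candidate needs traffic of its own. Families of bidding strategies with several parameters quickly exceed any realistic budget.

Bidding strategies are related, however, even if they share no parameters. Before each auction the agent can compute what every strategy would bid. A win shows that all higher bids would have won, and a loss shows that all lower bids would have lost. This information is hard to use. The ranking of the strategies changes from one auction to the next, and two arbitrarily close bids can have very different outcomes. Moreover, the metrics are ratios over the impressions won, which may be a small fraction of the traffic.

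We show that the ranking nevertheless reduces the dependence on $K$ from linear to logarithmic. Let $\rho$ be a floor on the win rates of interest, $\gamma$ the feasibility margin, and $\delta$ the error probability. For bounded metrics, and in the parameter range given in the abstract, the optimal worst-case budget is

$$\Theta\left(\frac{\log(1/\rho)}{\rho\gamma^3}\log\frac K\delta\right).$$

Thus the number of strategies that can be screened grows exponentially with the traffic. We propose an algorithm, RANK-ANY, that attains this budget, prove the matching lower bound, and give an oracle-efficient method for families too large to list.

## 2 RELATED WORK

We know of no earlier determination of the budget for finding feasible contextual bidding strategies when prices are hidden.

Feasible arm identification [12] extends the thresholding bandit [17] to vector-valued arms, and [10] gave the algorithm MD-APT-ANY for the any-$m$ version. The scalar problem of finding one or a few good arms has since been studied closely [8, 11, 16]. All of these works treat the arms as unrelated.

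Contextual bandit algorithms handle $K$ policies at a cost logarithmic in $K$, but polynomial in the number of actions [1]. Here an auction can have $K$ distinct bids. For continuous actions, [15] avoids this cost by competing with smoothed policies, whose metrics can differ greatly from those of the original policies. Work on bidding with hidden prices mostly concerns regret, for example against fixed bids under a smoothness condition [4], or under a linear price model with a Lipschitz noise distribution [7]. We assume no model of prices.

The closest work is that of Okoroafor, Gupta, Kleinberg and Goh [19], which follows [9, 18]. They estimate the empirical distribution function of an adversarial sequence in $[n]$ to additive error $\epsilon$ from $\Theta(\epsilon^{-3}\log n)$ threshold queries. In our terms, they estimate the win rates of $n$ constant bids. A stochastic multivariate version appears in [3].

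We borrow the central idea of [19]: bracket each unknown value between neighboring queries, and place the queries using multiplicative weights on the bracket widths. That idea does not need the ranking to stay fixed. Used with $\epsilon$ of order $\rho\gamma$, it would give a budget of order $(\rho\gamma)^{-3}\log K$ for a known margin. Our algorithm controls relative error, which replaces $\rho^{-3}$ by the optimal $\rho^{-1}\log(1/\rho)$, and it serves all margins at once. Our lower bound applies to finding a single feasible strategy, which is easier than evaluating all of them.

Several tools are standard. The linear weight update is from [5], the use of many learning rates at once is as in [14], and Lemma 1 is a list-scheduling argument in the style of [6]. Lemma 3 is a form of Pinelis's inequality [20]. Our lower bound combines the hidden-bump construction of [13] with hidden jump locations as in noisy binary search [9], and repeats it across audiences of different sizes.

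## 3 SETUP

We first fix notation and then describe the game. Write $[n]=\{1,\dots,n\}$, let $\|\cdot\|$ be the Euclidean norm, and let $\operatorname{dist}(\boldsymbol u,P^c)$ be the distance from $\boldsymbol u$ to the complement of $P$.

An *auction* is a triple $(x,p,y)$ consisting of a context, a price to beat $p>0$, and a user response such as a click. A bid $b$ wins if $b\ge p$, so a bid of $0$ abstains. A winning bid records the metric vector $\boldsymbol\phi(x,b,y)\in\mathbb R^D$, where $\boldsymbol\phi$ is known and $\|\boldsymbol\phi\|\le1$. In a first-price auction, for example, $\boldsymbol\phi$ may be a rescaled pair of payment and click.

The agent is given a polyhedron $P\subset\mathbb R^D$ and $K$ *strategies*, which are arbitrary maps $b_1,\dots,b_K$ from contexts to bids. Each of $T$ rounds proceeds as follows.

1. The market chooses a distribution $\nu_t$, which may depend on the entire past, and draws $(x_t,p_t,y_t)\sim\nu_t$.
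2. The agent sees $x_t$ and places a bid.
3. The agent learns whether it won. If it won, it also sees $y_t$.

The market is *stationary* if $\nu_t$ is one fixed distribution. Let $\mathbb E_t$ denote expectation given the past and $\nu_t$. Put $W_{t,i}=\mathbf 1\{b_i(x_t)\ge p_t\}$ and $\boldsymbol z_{t,i}=\boldsymbol\phi(x_t,b_i(x_t),y_t)$, and define

$$r_i=\frac1T\sum_{t=1}^T\mathbb E_t[W_{t,i}],\qquad \boldsymbol\sigma_i=\frac1T\sum_{t=1}^T\mathbb E_t[W_{t,i}\boldsymbol z_{t,i}],\qquad \boldsymbol\mu_i=\frac{\boldsymbol\sigma_i}{r_i}.$$

In a stationary market, $r_i$ is the win rate of strategy $i$ and $\boldsymbol\mu_i$ is its mean metric vector per impression. If every $\nu_t$ is a point mass, they are the results of replaying strategy $i$ on the auctions that took place. They do not model how competitors would have reacted to strategy $i$.

Strategy $i$ is *feasible* if $r_i>0$ and $\boldsymbol\mu_i\in P$. The agent *errs* unless it returns exactly $m$ strategies, all feasible. Given a floor $\rho\in(0,1]$, let $\Gamma_m$ be the $m$th largest value of $\operatorname{dist}(\boldsymbol\mu_i,P^c)$ among strategies with $r_i\ge\rho$, or $0$ if there are fewer than $m$ such strategies. Apart from the floor, this is the margin used in [10].

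## 4 ALGORITHM

We now describe RANK-ANY. Assume $T\ge256$, and define

$$\Lambda=\lceil\log_2(1+1/\rho)\rceil,\qquad \mathcal Q=\{2^{-k}:k\in\mathbb N,\ 8\le k\le\log_2T\},\qquad q_\theta=\frac{\theta}{3\Lambda}.$$

The algorithm keeps a weight $w_{i,\theta}>0$ for each strategy $i$ and each scale $\theta\in\mathcal Q$.

**Background.** MD-APT-ANY [10] tries geometrically decreasing tolerances and stops once $m$ estimates lie deep enough inside $P$. Each tolerance receives a separate share of the budget. We keep this final test, but collect one data set that serves every tolerance. The following lemma makes that possible.

**Lemma 1.** *Let $v_{i,\theta}>0$ for $i\in[n]$ and $\theta\in\mathcal Q$, and put $Z=\sum_{i,\theta}\theta v_{i,\theta}$. There are lengths $\lambda_1,\dots,\lambda_n\ge0$ with sum at most $1$ such that, for every $k\in[n]$,*

$$\sum_{i\le k}\sum_\theta v_{i,\theta}\mathbf 1\{\lambda_i+\dots+\lambda_k<\theta\}\le2Z,\qquad \sum_{i\ge k}\sum_\theta v_{i,\theta}\mathbf 1\{\lambda_k+\dots+\lambda_i<\theta\}\le2Z.$$

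The lengths are computed by two greedy passes. All proofs are in Section 7.

**The Algorithm.** In each round, temporarily number the strategies so that their bids are nondecreasing, breaking ties arbitrarily. Set

$$u_i=\frac{\sum_\theta\theta^3w_{i,\theta}}{\sum_{j,\theta}\theta^3w_{j,\theta}},\qquad R_i=\rho+\sum_{j\ge i}u_j,\qquad \ell(i)=\lceil\log_2(R_i/\rho)\rceil\in[\Lambda]. \tag{1}$$

The strategies with $\ell(i)=\ell$ form *block* $\ell$. They are consecutive in the ranking.

Within a block, number the strategies $1,\dots,n$ in the same order and apply Lemma 1 with $v_{i,\theta}=\theta^2w_{i,\theta}$. Put $c_0=0$ and $c_i=\lambda_1+\dots+\lambda_i$. Strategy $i$ *owns* the interval $[c_{i-1},c_i)$. The lowest strategy also owns $[-1,0)$, and the highest also owns $[c_n,2]$.

The algorithm draws a block $\ell$ and a point $Y$, and places the bid of the owner of $Y$. For every pair $(i,\theta)$ it then records

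$$\begin{aligned}\widehat U_{t,i,\theta}&=\mathbf 1\{\text{win},\ \ell=\ell(i),\ Y\in[c_{i-1},c_{i-1}+\theta)\},\\ \widehat L_{t,i,\theta}&=\mathbf 1\{\text{win},\ \ell=\ell(i),\ Y\in[c_i-\theta,c_i)\}.\end{aligned}$$

We call these two intervals the *upper* and *lower windows* of $(i,\theta)$. The weight update uses

$$\xi_{t,i,\theta}=\theta\left[(1-8\theta)\widehat U_{t,i,\theta}-\widehat L_{t,i,\theta}-8\theta\rho q_\theta\right]. \tag{2}$$

Since $|\xi_{t,i,\theta}|\le2\theta<1/2$, the weights stay positive. The final estimates are

$$\widehat r_{i,\theta}=\frac1{q_\theta T}\sum_t\widehat L_{t,i,\theta},\qquad \widehat{\boldsymbol\sigma}_{i,\theta}=\frac1{q_\theta T}\sum_t\widehat L_{t,i,\theta}\,\boldsymbol z_{t,i},\qquad \widehat{\boldsymbol\mu}_{i,\theta}=\frac{\widehat{\boldsymbol\sigma}_{i,\theta}}{\widehat r_{i,\theta}}.$$

They use $y_t$ only in rounds that the agent won.

**Algorithm 1** RANK-ANY

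1. **Input:** $K$ strategies, polyhedron $P$, number $m$, floor $\rho$, budget $T$.
2. Set $w_{i,\theta}=\theta/K$ for all $i\in[K]$ and $\theta\in\mathcal Q$.
3. **For** $t=1,\dots,T$:
   - Observe $x_t$, form the blocks by (1), and lay out each block by Lemma 1.
   - Draw $\ell\in[\Lambda]$ and $Y\in[-1,2]$ uniformly and independently.
   - Place the bid of the owner of $Y$ in block $\ell$, or abstain if that block is empty.
   - Multiply each $w_{i,\theta}$ by $1+\xi_{t,i,\theta}$.
4. **For** $\theta\in\mathcal Q$, from largest to smallest:
   - Let $\widehat S_\theta=\{i:\widehat r_{i,\theta}\ge\rho/2\text{ and }\operatorname{dist}(\widehat{\boldsymbol\mu}_{i,\theta},P^c)\ge128\theta\}$.
   - **If** $|\widehat S_\theta|\ge m$, **return** any $m$ of its members.
5. **Return** $\emptyset$.

**Theorem 1.** *Let $\rho\in(0,1]$ and $T\ge256$. For any strategies and any market of Section 3, RANK-ANY satisfies the following.*

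(1) *For every $\gamma\in(0,1]$,*

$$\Pr(\Gamma_m\ge\gamma\text{ and the algorithm errs})\le\frac{2^{11}K}{\gamma}\exp\left(-\frac{\rho\gamma^3T}{2^{29}\Lambda}\right).$$

(2) *If the market is stationary and all win rates are at most $\bar r$, the expected number of impressions bought is at most $\big(1+\log_2(1+\bar r/\rho)\big)T/\Lambda$.*

We make three remarks. First, one run satisfies the bound for all $\gamma$, with no loss in the exponent. For unrelated arms, a logarithmic price for unknown gaps is present in [10] and is unavoidable in best arm identification [2]. Second, the sampling rule uses only the bids and the win/lose signal. It does not depend on $P$, $m$ or $\boldsymbol\phi$, and user responses may arrive after the experiment ends. Third, every nonzero bid is the bid of a candidate strategy, and each round takes time nearly linear in $K$. We have not optimized the constants.

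**Intuition for RANK-ANY.** Bids in the upper window of a strategy are at least its own bid, and bids in the lower window are at most its own. The two windows therefore agree unless the price falls near that strategy in the layout. The price occupies only one place in the ranking, so it can separate the windows of only a small share of the weight. A strategy whose windows disagree too often gains weight exponentially, while the total weight does not grow in expectation. Hence, with high probability, no strategy is affected often.

The blocks make this error relative. The weight affected in a round is bounded by the weight of the strategies that win that round, plus a term for the floor. Each strategy is thus allowed errors in proportion to its own wins.

**Comparison with MD-APT-ANY.** The bound in [10] is governed by $H_m=\sum_i[\operatorname{dist}(\boldsymbol\mu_i,\partial P)+\Gamma_m]^{-2}$. On the instances in the next section, $H_m$ has order $K/\gamma^2$, and each impression costs a strategy about $1/\rho$ auctions. That guarantee then needs at least of order $K/(\rho\gamma^2)$ auctions. Theorem 1 replaces the factor $K$ by $\Lambda/\gamma$. The bound in [10] can be better when $K$ is small or few strategies are near the boundary. It also allows sub-Gaussian metrics, whereas ours are bounded in norm.

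## 5 LOWER BOUNDS

Call an agent *reliable* if it errs with probability at most $\delta$ in every stationary market with $\Gamma_m\ge\gamma$. It may know $\gamma$ and may place any bids. Call it *non-adaptive* if the distribution of its bid depends only on the round and the current context. This includes offline evaluation from logs collected by any fixed randomized bidding rule.

**Theorem 2.** *There is a universal constant $c>0$ such that the following hold for $\rho\le1/16$, $\gamma\le1/128$ and $\delta\le1/8$. In each case the only metric is click-through rate and $P$ is a half-line.*

(1) *If $K\ge\gamma^{-2}$ and $m\le K/2$, there are $K$ strategies for which every reliable agent has*

$$T\ge c\,\frac{\log\min(K,1/\rho)}{\rho\gamma^3}\log\frac K\delta.$$

(2) *If also $K\ge\rho^{-4}$, then for these strategies every reliable agent buys at least $c\rho^{-1}\gamma^{-3}\log(K/\delta)$ impressions in expectation in some stationary market with all win rates in $[\rho,2\rho]$. That market need not have $m$ feasible strategies.*

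(3) *If $K\ge2$ and $m=1$, there are $K$ strategies for which every reliable non-adaptive agent has $T\ge cK\rho^{-1}\gamma^{-2}\log(1/\delta)$.*

Combining the first parts of Theorems 1 and 2 gives our main conclusion.

**Corollary 1.** *Let $\rho\le1/16$, $\gamma\le1/128$, $\delta\le1/8$, $m\le K/2$ and $K\ge\max(\gamma^{-2},1/\rho)$. The smallest budget that admits a reliable agent for every family of $K$ strategies, every $\boldsymbol\phi$ and every $P$ is*

$$\Theta\left(\frac{\log(1/\rho)}{\rho\gamma^3}\log\frac K\delta\right).$$

*The same order suffices when the market is adversarial and the agent is not told $\gamma$.*

The second parts show that RANK-ANY is also economical. Suppose in addition that $K\ge\rho^{-4}$, and consider stationary markets with win rates in $[\rho,2\rho]$. At the budget above, its worst-case expected number of impressions has the optimal order $\rho^{-1}\gamma^{-3}\log(K/\delta)$.

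The lower bounds rely on the price being hidden. If a win reveals it, as in a second-price auction, then running the highest bidder reveals the outcome of every strategy.

## 6 LARGE FAMILIES OF STRATEGIES

A budget logarithmic in $K$ permits families too large to list. As in [1], suppose that we have an *oracle* which, given contexts $x_1,\dots,x_s$ and step functions $g_1,\dots,g_s$, returns a maximizer over $i$ of $\sum_t g_t(b_i(x_t))$. Suppose also that the market is stationary and that all strategies bid in $\{0,\dots,2^B-1\}$, with $B\ge1$.

The algorithm SPLIT maintains, for each context, a partition of the bids into dyadic intervals called *cells*. It stores only a list of strategies. The partition at $x$ is rebuilt by starting from one cell and, for each listed strategy in turn, halving the cell that contains its bid. Singletons are left unchanged. Define

$$\Delta(I)=\mathbf 1\{p\le\max I\}-\mathbf 1\{p\le\min I\},\qquad \omega(i)=\mathbb E[\Delta(I_i(x))],$$

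where $I_i(x)$ is the cell containing $b_i(x)$. If a cell is halved into a lower part $I'$ and an upper part $I''$, then $\Delta(I_i(x))$ changes by

$$\begin{cases}\mathbf 1\{p\le\max I'\}-\mathbf 1\{p\le\max I''\}&\text{if }b_i(x)\in I',\\ \mathbf 1\{p\le\min I'\}-\mathbf 1\{p\le\min I''\}&\text{if }b_i(x)\in I'',\\ 0&\text{otherwise.}\end{cases} \tag{3}$$

One auction gives an unbiased estimate of (3) for all $i$. Bid one of the four endpoints, counted with multiplicity, uniformly at random. Replace the indicator for that endpoint by four times the win signal, and replace the others by zero. If no cell is halved at this context, abstain and use the estimate zero.

**Algorithm 2** SPLIT

1. **Input:** $\epsilon,\delta$. Set $M=\lceil B/\epsilon\rceil$ and $n=\lceil36B\epsilon^{-2}\log(8K/\delta)\rceil$.
2. Bid $2^B-1$ in $n$ auctions, and initialize every $\widehat\omega(i)$ to the fraction won.
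3. **Repeat** at most $M$ times:
   - Find $i^*\in\arg\max_i\widehat\omega(i)$ with the oracle. **If** $\widehat\omega(i^*)\le2\epsilon$, leave the loop.
   - Append $i^*$ to the list. Add to $\widehat\omega$ the average estimate of (3) over $n$ fresh auctions.
4. In each of $(M+1)n$ further auctions, draw $k\in[M+1]$ uniformly. Let $I_t$ be the $k$th cell at $x_t$ and bid $\min I_t$. Abstain if there is no such cell.
5. **Return** the log of step 4. For any $i$, it defines $\widehat r_i=\frac1n\sum_t\mathbf 1\{\text{win},\,b_i(x_t)\in I_t\}$. Define $\widehat{\boldsymbol\sigma}_i$ in the same way, with each term multiplied by $\boldsymbol z_{t,i}$.

The function $\widehat\omega$ is stored as a sum of step functions, in the form that the oracle accepts.

**Theorem 3.** *Under the assumptions of this section, let $\epsilon,\delta\in(0,1)$. SPLIT uses $O(B^2\epsilon^{-3}\log(2K/\delta))$ auctions and at most $\lceil B/\epsilon\rceil$ oracle calls. Counting an evaluation of a strategy as one step, it runs in time polynomial in $B$, $1/\epsilon$ and $\log(2K/\delta)$. With probability at least $1-\delta$, for all $i\in[K]$,*

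$$|\widehat r_i-r_i|\le4\epsilon,\qquad\|\widehat{\boldsymbol\sigma}_i-\boldsymbol\sigma_i\|\le4\epsilon.$$

Take $\epsilon=\rho\gamma/64$ with $\gamma\le1$. On the event of the theorem, every strategy with $\widehat r_i\ge\rho/2$ has $\|\widehat{\boldsymbol\sigma}_i/\widehat r_i-\boldsymbol\mu_i\|\le\gamma/4$, by (5) below. Accept such a strategy if $\operatorname{dist}(\widehat{\boldsymbol\sigma}_i/\widehat r_i,P^c)\ge\gamma/2$. This test accepts only feasible strategies, and it accepts all those with win rate at least $\rho$ and margin at least $\gamma$.

Searching the family for strategies that pass the test needs no further auctions, but we make no claim about the computational cost of that search. The dependence on $\rho$ is also worse than in Theorem 1.

## 7 PROOFS

### 7.1 Proof of Theorem 1

*Proof of Lemma 1.* Set $a_0=0$. For $k=1,\dots,n$, let $a_k$ be the least $a\ge a_{k-1}$ for which

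$$\sum_{i\le k}\sum_\theta v_{i,\theta}\mathbf 1\{a<a_{i-1}+\theta\}\le2Z.$$

It exists because the left side is right-continuous, nonincreasing and eventually zero. The increments $a_k-a_{k-1}$ satisfy the first inequality of the lemma.

By minimality, each point of $[0,a_n)$ lies in intervals $[a_{i-1},a_{i-1}+\theta)$ whose masses $v_{i,\theta}$ total more than $2Z$. Integrating gives $2Za_n\le\sum_{i,\theta}\theta v_{i,\theta}=Z$, so $a_n\le1/2$.

The same construction in reverse order gives increments with sum at most $1/2$ that satisfy the second inequality. Both inequalities persist when lengths are increased, so the sum of the two sequences works. ∎

Fix a round, its weights and its auction, and drop the index $t$. Let $U_{i,\theta}$ be the probability of winning given that $\ell=\ell(i)$ and $Y$ is in the upper window of $(i,\theta)$. Define $L_{i,\theta}$ in the same way for the lower window. Both windows lie in $[-1,2]$, so averaging over $(\ell,Y)$ gives

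$$\mathbb E\,\widehat U_{i,\theta}=q_\theta U_{i,\theta},\qquad\mathbb E\,\widehat L_{i,\theta}=q_\theta L_{i,\theta}. \tag{4}$$

**Lemma 2.** *For every auction, $L_{i,\theta}\le W_i\le U_{i,\theta}$, and*

$$\sum_{i,\theta}\theta^2w_{i,\theta}(U_{i,\theta}-L_{i,\theta})\le8\sum_{i,\theta}\theta^3w_{i,\theta}(W_i+\rho).$$

*Proof.* Within a block, the owner of $Y$ has rank at least $i$ if $Y\ge c_{i-1}$, and rank at most $i$ if $Y<c_i$. This proves the first claim.

A block whose members all win or all lose contributes nothing to the left side. The winners form a final segment of the ranking, so at most one block contains both winners and losers. Suppose there is one, and let $k$ be its lowest winner. A draw from this block wins exactly when $Y\ge c_{k-1}$.

For $i<k$ in the block, $L_{i,\theta}=0$, and $U_{i,\theta}>0$ requires $\lambda_i+\dots+\lambda_{k-1}<\theta$. For $i\ge k$ in the block, $U_{i,\theta}=1$, and $L_{i,\theta}<1$ requires $\lambda_k+\dots+\lambda_i<\theta$. Write $Z_0=\sum_{i,\theta}\theta^3w_{i,\theta}$, summing over all strategies. By Lemma 1, the left side is at most

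$$4Z_0\sum_{i:\,\ell(i)=\ell(k)}u_i.$$

The last sum is at most $R_j$, where $j$ is the lowest member of the block. By (1), $R_j\le2^{\ell(k)}\rho\le2R_k$. Finally, $k$ is the lowest winner overall, so $Z_0R_k=\sum_{i,\theta}\theta^3w_{i,\theta}(W_i+\rho)$. ∎

**Lemma 3.** *Let $\boldsymbol d_t$ be martingale differences in Euclidean space with $\|\boldsymbol d_t\|\le1/2$, and let $\tau>0$. With probability at least $1-2e^{-\tau}$, for all $s$,*

$$\Big\|\sum_{t\le s}\boldsymbol d_t\Big\|\le\sum_{t\le s}\mathbb E_t\|\boldsymbol d_t\|^2+\tau.$$

*Proof.* Let $\psi(\boldsymbol u)=\cosh\|\boldsymbol u\|$. The eigenvalues of its Hessian are $\cosh\|\boldsymbol u\|$ and $\sinh\|\boldsymbol u\|/\|\boldsymbol u\|$, both at most $\psi(\boldsymbol u)$. Also, $\psi\le2\psi(\boldsymbol u)$ within distance $1/2$ of $\boldsymbol u$. For $\|\boldsymbol d\|\le1/2$, Taylor's theorem gives

$$\psi(\boldsymbol u+\boldsymbol d)\le\psi(\boldsymbol u)(1+\|\boldsymbol d\|^2)+\langle\nabla\psi(\boldsymbol u),\boldsymbol d\rangle.$$

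Hence $\psi(\sum_{t\le s}\boldsymbol d_t)\exp(-\sum_{t\le s}\mathbb E_t\|\boldsymbol d_t\|^2)$ is a nonnegative supermartingale starting at $1$. Apply Ville's maximal inequality and $\cosh a\ge e^a/2$. ∎

**Lemma 4.** *For $\theta\in\mathcal Q$, let $\mathcal E_\theta$ be the event that, for all $i$, both $|\widehat r_{i,\theta}-r_i|$ and $\|\widehat{\boldsymbol\sigma}_{i,\theta}-\boldsymbol\sigma_i\|$ are at most $19\theta(r_i+\rho)$. Then*

$$\Pr(\mathcal E_\theta^c)\le\frac{2K}\theta\exp\left(-\frac{\rho\theta^3T}{3\Lambda}\right).$$

*Proof.* **Total weight.** By (2) and (4), the expected change of the total weight, given the past and the auction, is

$$\frac1{3\Lambda}\sum_{i,\theta}\theta^2w_{i,\theta}\left[U_{i,\theta}-L_{i,\theta}-8\theta(U_{i,\theta}+\rho)\right].$$

This is nonpositive by Lemma 2. The initial total is at most $1$, so the final total has expectation at most $1$.

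Now fix $\theta$, and put $\eta=\theta q_\theta$ and $\tau=\eta\theta\rho T=\rho\theta^3T/(3\Lambda)$. Except with probability $(K/\theta)e^{-\tau}$, the final total is at most $(\theta/K)e^\tau$. In that case $\prod_t(1+\xi_{t,i,\theta})\le e^\tau$ for every $i$.

**Bias.** Fix $i$ and suppress the indices $i,\theta$. From (2),

$$\xi_t^2\le2\theta^2(\widehat U_t+\widehat L_t+\rho q_\theta).$$

Using (4) and $L_t\le W_t\le U_t$, we obtain

$$\mathbb E_t[\xi_t-2\xi_t^2]\ge\eta\,\mathbb E_t[(1-16\theta)U_t-L_t-12\theta\rho]\ge\eta\,\mathbb E_t[W_t-L_t-16\theta(W_t+\rho)].$$

Let $\beta=\frac1T\sum_t\mathbb E_t[W_t-L_t]$. Since $(1+\xi)^{-1}\le1-\xi+2\xi^2$ for $\xi\ge-1/2$, iterated conditioning gives

$$\mathbb E\left[\exp\big(\eta T[\beta-16\theta(r_i+\rho)]\big)\prod_t(1+\xi_t)^{-1}\right]\le1.$$

Except with probability $e^{-\tau}$, the variable inside this expectation is at most $e^\tau$. Together with the bound on the product, this gives

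$$\beta\le16\theta(r_i+\rho)+2\theta\rho.$$

Let $\widetilde{\boldsymbol\sigma}=\frac1T\sum_t\mathbb E_t[L_t\boldsymbol z_t]$. Because $L_t\le W_t$ and $\|\boldsymbol z_t\|\le1$, we have $\|\widetilde{\boldsymbol\sigma}-\boldsymbol\sigma_i\|\le\beta$.

**Fluctuation.** Set $\boldsymbol d_t=\theta(\widehat L_t\boldsymbol z_t-\mathbb E_t[\widehat L_t\boldsymbol z_t])$. Then

$$\|\boldsymbol d_t\|\le2\theta,\qquad\sum_t\boldsymbol d_t=\eta T(\widehat{\boldsymbol\sigma}-\widetilde{\boldsymbol\sigma}),\qquad\sum_t\mathbb E_t\|\boldsymbol d_t\|^2\le\theta\eta Tr_i.$$

By Lemma 3, $\|\widehat{\boldsymbol\sigma}-\widetilde{\boldsymbol\sigma}\|\le\theta(r_i+\rho)$ except with probability $2e^{-\tau}$. Adding the bias gives the required bound. Replacing $\boldsymbol z_t$ by $1$ gives the same bound for $\widehat r$. Over all $i$, the failure probability is at most $(K/\theta+5K)e^{-\tau}\le(2K/\theta)e^{-\tau}$. ∎

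*Proof of Theorem 1.* Suppose $\mathcal E_\theta$ holds, and note that $19\theta<1/13$. If $r_i\ge\rho$, then $\widehat r_{i,\theta}\ge\rho/2$. Conversely, if $\widehat r_{i,\theta}\ge\rho/2$, then

$$r_i+\rho\le3\widehat r_{i,\theta}+(r_i+\rho)/13.$$

Both errors in Lemma 4 are then at most $62\theta\widehat r_{i,\theta}$, and in particular $r_i>0$. The identity

$$\frac{\widehat{\boldsymbol\sigma}}{\widehat r}-\boldsymbol\mu_i=\frac{(\widehat{\boldsymbol\sigma}-\boldsymbol\sigma_i)-(\widehat r-r_i)\boldsymbol\mu_i}{\widehat r} \tag{5}$$

and $\|\boldsymbol\mu_i\|\le1$ give $\|\widehat{\boldsymbol\mu}_{i,\theta}-\boldsymbol\mu_i\|\le124\theta$. So on $\mathcal E_\theta$, every member of $\widehat S_\theta$ is feasible, and $\widehat S_\theta$ contains every $i$ with $r_i\ge\rho$ and $\operatorname{dist}(\boldsymbol\mu_i,P^c)\ge256\theta$.

Let $\theta^*$ be the power of two in $(\gamma/512,\gamma/256]$. If $\theta^*<1/T$, the bound in part (1) exceeds $1$. Otherwise $\theta^*\in\mathcal Q$. If $\Gamma_m\ge\gamma$ and $\mathcal E_\theta$ holds for all $\theta\ge\theta^*$, the algorithm returns at one of these scales and is correct. By Lemma 4, one of these events fails with probability at most

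$$\frac{4K}{\theta^*}\exp\left(-\frac{\rho(\theta^*)^3T}{3\Lambda}\right).$$

This proves part (1).

For part (2), every winning strategy has $R_i\le\rho+\sum_ju_jW_j$. So at most $1+\log_2(1+\sum_ju_jW_j/\rho)$ blocks contain a winner, and each is drawn with probability $1/\Lambda$. The value $u_j$ attached to each strategy depends only on the past, so $\mathbb E_t\sum_ju_jW_j\le\bar r$. Jensen's inequality completes the proof. ∎

### 7.2 Proof of Theorem 2

We use the following consequence of the data-processing inequality. For any event $E$,

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\ge\mathbb P(E)\log\frac1{\mathbb Q(E)}-\log2. \tag{6}$$

If $\mathbb P(E)\ge7/8$ and $\mathbb Q(E)\le\delta\le1/8$, the right side is at least $\frac12\log(1/\delta)>1$.

**The markets.** Let $\phi=y\in\{0,1\}$ be the click indicator. Set

$$n=\left\lfloor\frac1{16\gamma}\right\rfloor\ge8,\qquad J=\min\left(\left\lfloor\log_2\frac1\rho\right\rfloor-3,\ \left\lfloor\frac{\log_2K}4\right\rfloor\right)\ge1,\qquad P=\left[\frac12+\frac1{16n},\infty\right).$$

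For $j\in[J]$ let $f_j=2^{j+1}\rho\le1/4$. With probability $1/2$ the context is a special symbol $\star$. Otherwise it is uniform on $\{0,1\}^J$.

A *gadget* is a triple $g=(j,k,\alpha)$ with *level* $j\in[J]$, index $k\in[n]$ and prefix $\alpha\in\{0,1\}^j$. Its *audience* is the set of contexts beginning with $\alpha$, which has probability $2^{-j-1}$. The number of gadgets is $G\le n2^{J+1}\le K^{3/4}/8$. Put $N=\lfloor K/(2G)\rfloor\ge K^{1/4}$.

Give $g$ the offset $o_g=1+((j-1)n+k-1)(N+1)$ and a hidden location $V_g\in[N]$. At most one gadget is *active*. At a context $x\ne\star$, the pair $(p,y)$ has the following law.

- Mass $f_1$ is at price $1$, half of it with a click.
- Each gadget $g$ whose audience contains $x$ has two atoms of mass $a_j=f_j/(2n)$, where $j$ is its level. One atom has a click and the other does not. Both are at price $o_g+V_g+1$, except that the click atom of an active gadget is at $o_g+V_g$.
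- The remaining mass $1-2f_J\ge1/2$ is at a fixed price above all these ranges, without a click.

At $\star$, the price is $1$ with a click with probability $2\rho$. Otherwise it is the fixed high price, without a click.

**The strategies.** For each gadget $g$ and each $v\in[N]$, strategy $(g,v)$ bids $o_g+v$ on the audience of $g$ and abstains elsewhere. This uses at most $K/2$ strategies. Add $m-1$ *easy* strategies that bid $1$ at $\star$ and abstain elsewhere. Fill up to $K$ with strategies that abstain at $\star$ and bid $1$ elsewhere.

Given a context in the audience of $g=(j,k,\alpha)$, the price is at most $o_g$ with probability

$$F_g=f_j+(k-1)f_j/n,$$

and half of this mass has a click. Since $f_j\le F_g\le F_g+2a_j\le2f_j$, strategy $(g,v)$ has win rate in $[\rho,2\rho]$. The easy and filler strategies have win rates $\rho$ and $2\rho$.

The easy strategies have click-through rate $1$. Every other strategy has rate $1/2$, except $(g,V_g)$ when $g$ is active. Its rate is

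$$\frac12+\frac{a_j}{2(F_g+a_j)}\ge\frac12+\frac1{8n}.$$

So if $g$ is active, then $\Gamma_m\ge\gamma$, and the only correct output is $(g,V_g)$ together with the easy strategies. Let $E_g$ be the event that the agent returns this set.

**Information per round.** A round *probes* $(g,v)$ if its context is in the audience of $g$ and its bid lies in $[o_g+v,o_g+v+1)$. Let $T_g$ count the probes of $(g,v)$ over all $v\in[N]$. Each round probes at most one gadget. The feedback law in a round that does not probe $g$ depends neither on $V_g$ nor on whether $g$ is active.

In a probe of $g$, the probabilities of a loss, a win with a click, and a win without a click are

$$\left(1-F_g-a'-a'',\ \ F_g/2+a',\ \ F_g/2+a''\right),\qquad a',a''\in\{0,a_j\}.$$

The first is at least $1/2$ and the others are at least $f_j/2$. Bounding KL divergence by $\chi^2$ divergence, any two such laws have divergence at most

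$$8a_j^2+4a_j^2/f_j\le\kappa_j:=2f_j/n^2. \tag{7}$$

**Cost of one gadget.** Draw the locations $V=(V_g)$ independently and uniformly. Consider three joint laws of $V$ and the agent's transcript.

- Under $\mathbb P_0$, no gadget is active.
- Under $\mathbb P_g$, gadget $g$ is active.
- Under $\mathbb Q_g$, no gadget is active and the atoms of $g$ are placed as if $V_g=1$. Thus $V_g$ is independent of the transcript.

Put $X_g=\kappa_j\mathbb E_0T_g$, where $j$ is the level of $g$. By the chain rule and (7), both $\mathrm{KL}(\mathbb P_0\|\mathbb P_g)$ and $\mathrm{KL}(\mathbb P_0\|\mathbb Q_g)$ are at most $X_g$.

The events $E_g$ are disjoint, so all but at most seven gadgets have $\mathbb P_0(E_g)\le1/8$. Fix such a gadget. Reliability gives $\mathbb P_g(E_g^c)\le\delta$, and (6) yields

$$X_g\ge\tfrac12\log(1/\delta)>1. \tag{8}$$

Next let $h=1/(8\kappa_j)$, and let $H$ be the event that $(g,V_g)$ is probed more than $h$ times. Stop the game when the agent places probe number $\lfloor h\rfloor+1$ of $(g,V_g)$, before it sees the result. Given $V$, the feedback laws under $\mathbb P_0$ and $\mathbb P_g$ differ only in probes of $(g,V_g)$. The stopped laws therefore have divergence at most $1/8$, and total variation distance at most $1/4$ by Pinsker's inequality.

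The event $E_g\cup H$ is determined by $V$ and the stopped transcript. Hence

$$\mathbb P_0(H)\ge\mathbb P_g(E_g\cup H)-\tfrac14-\mathbb P_0(E_g)\ge\tfrac12.$$

Let $H'=H\cap\{T_g\le4\mathbb E_0T_g\}$. Markov's inequality gives $\mathbb P_0(H')\ge1/4$. When $T_g\le4\mathbb E_0T_g$, at most $32X_g$ values of $v$ are probed more than $h$ times. By independence, $\mathbb Q_g(H')\le32X_g/N$. Now (6) gives

$$\log N\le4X_g+\log(512X_g)\le11X_g,$$

where the last step uses $X_g>1$. Adding (8), we conclude that

$$\mathbb E_0T_g\ge\frac{n^2}{26f_j}\log\frac N\delta. \tag{9}$$

**Parts (1) and (2).** Level $j$ has $n2^j\ge16$ gadgets, so at least $n2^{j-1}$ of them satisfy (9). Therefore

$$T\ge\sum_{j=1}^Jn2^{j-1}\frac{n^2}{26f_j}\log\frac N\delta=\frac{Jn^3}{104\rho}\log\frac N\delta.$$

Part (1) follows from $n\ge1/(32\gamma)$, $N\ge K^{1/4}$ and $J\ge\frac18\log_2\min(K,1/\rho)$.

Each probe at level $J$ wins with probability at least $f_J$. By (9), the expected number of wins under $\mathbb P_0$ is at least $2^Jn^3\log(N/\delta)/52$, and the same holds for some fixed value of $V$. If $K\ge\rho^{-4}$, then $2^J>1/(16\rho)$. This proves part (2).

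**Part (3).** Keep $n$ and $P$, and use a single context. Put mass $\rho$ at price $1$, half of it with a click. Use one active gadget with offset $1$, $N=K$, and atoms of mass $\rho/(2n)$. Put the remaining mass at a high price. As above, the strategy at the hidden location is the only feasible one, and it has margin at least $\gamma$.

The markets with locations $v$ and $v+1$ differ only in probes of $v$ and $v+1$. For a non-adaptive agent, the expected numbers of probes are the same in all these markets. So some $v\in[K-1]$ has at most $2T/(K-1)$ such probes in expectation. The two markets have different correct answers, so (6) and (7), with $f_j$ replaced by $\rho$, give

$$\frac{2\rho}{n^2}\cdot\frac{2T}{K-1}\ge\frac12\log\frac1\delta.$$

This proves part (3). ∎

### 7.3 Proof of Theorem 3

SPLIT uses at most $2(M+1)n$ auctions and $M$ oracle calls. Each partition is rebuilt from at most $M$ strategies. This gives the resource bounds. Let $\tau=\log(8K/\delta)$.

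Fix $i$. The errors of the single-auction estimates in steps 2 and 3 are martingale differences of absolute value at most $5$. In step 2 each has variance at most $1$. In an iteration of step 3, each has conditional variance at most $8$ times the probability, over a fresh context $x$, that this iteration halves $I_i(x)$.

For every list of strategies and every $x$, the cell $I_i(x)$ is halved at most $B$ times. So the conditional variances sum to at most $(8B+1)n\le9Bn$ over the whole run. Apply Lemma 3 to these errors multiplied by $\lambda=\epsilon/(18B)$. Except with probability $2e^{-\tau}$, after step 2 and after every iteration,

$$|\widehat\omega(i)-\omega(i)|\le9B\lambda+\frac\tau{\lambda n}\le\epsilon.$$

Assume that this holds for all $i$, and consider the potential

$$\Phi=\mathbb E\sum_I\Delta(I)\log_2|I|,$$

where $I$ ranges over the cells at $x$. At most one cell has $\Delta(I)=1$, so $0\le\Phi\le B$. Halving that cell lowers the sum by at least $1$, and halving any other cell leaves it unchanged. Appending $i^*$ therefore lowers $\Phi$ by at least $\omega(i^*)>\epsilon$.

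It follows that fewer than $B/\epsilon$ strategies are appended, and the loop ends through its test. At that point $\omega(i)\le3\epsilon$ for every $i$.

Condition on the final list. Each context has at most $M+1$ cells, and $\widehat{\boldsymbol\sigma}_i$ is an average of $(M+1)n$ independent copies of

$$\boldsymbol\zeta=(M+1)\,\mathbf 1\{\text{win},\,b_i(x_t)\in I_t\}\,\boldsymbol z_{t,i}.$$

Its mean is $\mathbb E[\mathbf 1\{p\le\min I_i(x)\}\boldsymbol z_i]$, which is within $\omega(i)\le3\epsilon$ of $\boldsymbol\sigma_i$. Also $\|\boldsymbol\zeta\|\le M+1$ and $\mathbb E\|\boldsymbol\zeta\|^2\le M+1$.

Apply Lemma 3 to the centered copies multiplied by $\epsilon/(4(M+1))$. Except with probability $2e^{-\tau}$, the sampling error is at most $\epsilon/4+4\tau/(\epsilon n)\le\epsilon$. The same argument applies to $\widehat r_i$. The total failure probability is at most $6Ke^{-\tau}<\delta$. ∎

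## 8 CONCLUSION

We studied any-$m$ feasible arm identification in the setting that motivated it, where the arms are bidding strategies. The ranking of the bids, together with the win/lose signal, is enough to screen exponentially many strategies in one experiment, provided that the experiment is adaptive. In the range of Corollary 1, the optimal budget is determined up to a universal constant, and neither an adversarial market nor an unknown margin increases its order.

Three questions remain. The first is whether an oracle-efficient method can attain the optimal dependence on the win rate. The second is the optimal budget for a given family of strategies, including families too small for Corollary 1. The third is empirical: our results are theoretical and their constants are large, so the gain on real traffic has yet to be measured.
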